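# Minimax Posterior Concentration and the Optimal Sketching Dimension for Vertical Federated Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), several sites hold different variables for the same $n$ subjects. Halverson et al. (2026) let each site compress its variables with a shared $m\times n$ Gaussian matrix, and fit a Bayesian reduced-rank regression to the sketches. With $P$ features, a fixed number $Q$ of responses, rank $R^*$ and $s^*$ active features, they bound a fractional posterior at the squared rate $(QR^*+R^*s^*\log P)/m$, provided $m\gg s^*\log P$. We construct a prior for the same protocol whose *ordinary* posterior concentrates at the squared rate $\{R^*(Q+s^*)+s^*\log(eP/s^*)\}/m$. The bound holds for the prediction error on the unsketched data, for every design, every signal strength and every $Q$. The rank, sparsity and noise level are unknown. For $Q\le n$, it requires only
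$$m\gtrsim s^*+\frac{s^*\log(eP/s^*)}{\log(e+Q/m)},$$
so a sketch with $O(s^*)$ rows can suffice when the responses are numerous. We prove that both the rate and this condition are optimal up to constants. We also prove that the horseshoe factor prior used in earlier work cannot attain the rate.

## 1 Introduction

Vertical federated learning concerns institutions that record different variables on a common group of subjects and cannot pool their records. No site can fit a joint regression by itself. Data sketching solves this problem in one round of communication. Each site sends $m$ random linear combinations of its $n$ records, and a server analyzes the combined sketches. The number $m$ governs the cost of communication and the amount of information released. It is therefore important to know how accurate a posterior based on $m$ rows can be, and how small $m$ can be.

We study these questions in the multivariate regression model
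$$Y=XC^*+E,\tag{1}$$
where $Y$ is $n\times Q$, $X$ is $n\times P$, and $C^*$ has rank at most $R^*$ and at most $s^*$ nonzero rows.

For unsketched data, the frequentist theory is well developed. Bunea et al. (2012) obtained a squared prediction error of order $R^*(Q+s^*\log P)/n$. The minimax order is the smaller quantity $\{R^*(Q+s^*)+s^*\log(eP/s^*)\}/n$; see She (2017) and the lower bounds of Ma et al. (2020). On the Bayesian side, Chakraborty et al. (2020) obtained the first of these rates for a fractional posterior under a horseshoe factor prior. Gao et al. (2020) obtained exact minimax rates for ordinary posteriors on finite unions of linear spaces. That framework covers row sparsity but not a rank constraint.

For sketched data with one response, Guhaniyogi and Scheffler (2021) proved posterior concentration at the squared rate $s^*\log P/m$ when $s^*\log P=o(m)$. Mai et al. (2023) showed that oblivious sketches for sparse regression with one response need $m\gtrsim s^*\log(P/s^*)$.

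The closest work is Halverson et al. (2026), who combine sketching with the prior of Chakraborty et al. Their main theorem bounds the $\alpha$-fractional posterior, for $\alpha<1$, at the squared rate
$$\frac{QR^*+R^*s^*\log P}{m}.\tag{2}$$
It assumes fixed $Q$, known noise variance, bounded coefficients, bounded column norms of $X/\sqrt n$, $s^*\log P=o(m)$ and $m=o(n)$. Its loss is a divergence between densities of the sketch. They also show that, for fixed data, the fractional posterior tends to the ordinary posterior as $\alpha\to1$. Their radius contains the factor $1/(1-\alpha)$, so this limit does not give a rate for the ordinary posterior.

### 1.1 Our Proposal and Contributions

We keep the sketching protocol and change the prior. Put
$$\epsilon_m^2=\frac{R^*(Q+s^*)+s^*\log(eP/s^*)}{m},\qquad \rho=\max\Big\{1,\frac{\min(Q,n)}{m}\Big\}.\tag{3}$$
Our main result, Theorem 3.3, shows that the ordinary posterior concentrates at the squared rate $\epsilon_m^2$ as soon as
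$$m\gtrsim s^*+\frac{s^*\log(eP/s^*)}{\log(e\rho)}.\tag{4}$$
It controls the error on the sketch and also the error $\|X(C-C^*)\|_F^2/n$ on the data that the server never sees. It imposes no condition on $X$, on the size of $C^*$, or on the growth of $Q$.

Theorem 3.4 shows that no procedure improves the rate. For $Q\le n$, it also shows that no procedure attains the rate for all ranks unless (4) holds. Theorem 3.5 shows that the prior has to change. Under the horseshoe factor prior, the error is of order at least (2) on a family where (2) exceeds $\epsilon_m^2$ by a factor of order $\min(R^*,\log P)$.

Condition (4) may be unexpected. Several responses are known to help support recovery when their coefficient vectors point in different directions (Obozinski et al., 2011). The gain in (4) needs no such diversity and is present at rank one. When $m\ll s^*\log(eP/s^*)$, the sketch nearly annihilates some sparse vectors, so a restricted isometry argument is unavailable. We show instead that the posterior makes very little of its error in the directions that the sketch may distort.

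Section 2 describes the protocol and the prior. Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

## 2 Vertical Federated Learning for Multivariate Regression

### 2.1 Step 1: Sketch Construction at the Sites

This step is that of Halverson et al. (2026). The sites share an $m\times n$ matrix $\Phi$, with $m\le n$, whose entries are independent $N(0,1/n)$ variables, independent of $E$. Each site multiplies its own columns of $X$ and $Y$ by $\Phi$. The server assembles $X_\Phi=\Phi X$ and $Y_\Phi=\Phi Y$. It does not receive $\Phi$.

### 2.2 Step 2: Reduced-Rank Regression at the Central Server

The server uses the working likelihood
$$\sigma^{-mQ}\exp\{-\|Y_\Phi-X_\Phi C\|^2/(2\sigma^2)\},\tag{5}$$
where $\|\cdot\|$ denotes the Frobenius norm from now on. The prior has one tuning constant $\kappa\ge 6$. Define
$$\ell(k)=k\log(eP/k),\qquad \ell(0)=0,\qquad \psi(k,r)=r(Q+k)+\ell(k).$$
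The function $\ell$ is increasing on $[0,P]$.

**Models.** Call $k\le P$ *admissible* if
$$k+\frac{\ell(k)}{\log(e\rho)}\le\frac m{\kappa^2}.\tag{6}$$
For $S\subset\{1,\dots,P\}$, let $\mathcal V_S\subset\mathbb R^m$ be the span of the columns of $X_\Phi$ indexed by $S$. The model set $\mathcal I$ consists of the null model $(\emptyset,0)$ and all pairs $(S,r)$ for which $k=|S|$ is admissible, $\dim\mathcal V_S=k$, and $1\le r\le\min(k,Q)$.

**A flat measure on matrices of rank $r$.** For a subspace $\mathcal V$, let $\lambda_{\mathcal V}$ be Lebesgue measure on $\mathcal V$ divided by $(2\pi)^{\dim\mathcal V/2}$. Let $[J:J']$ be a uniformly distributed $Q\times Q$ orthogonal matrix, where $J$ has $r$ columns. Define $\mu_{S,r}$ by
$$\int f\,d\mu_{S,r}=\mathbb E_{J,J'}\int\!\!\int f(WJ^\top+W'J'^\top)\,\lambda_{\mathrm{col}(W)}^{\otimes(Q-r)}(dW')\,\lambda_{\mathcal V_S}^{\otimes r}(dW).\tag{7}$$
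Thus the $r$ columns of $W$ are flat on $\mathcal V_S$, and the $Q-r$ columns of $W'$ are flat on the column space of $W$. The measure is homogeneous of degree $d=r(Q+k-r)$. For the null model, $\mu_{\emptyset,0}$ is the unit mass at zero.

**The prior.** Give $\sigma$ the Jeffreys prior $d\sigma/\sigma$. Independently, draw $(S,r,\Theta)$ from the distribution proportional to
$$e^{-\kappa\psi(|S|,r)}\,g(\Theta)\,\mu_{S,r}(d\Theta),\qquad g(\Theta)=\Big(1+\frac{2\|\Theta\|}{mQ}\Big)^{-mQ/2}.\tag{8}$$
Let $C$ be the unique matrix that vanishes outside the rows $S$ and satisfies $X_\Phi C=\sigma\Theta$. The Appendix verifies that (8) is normalizable and that the posterior is almost surely proper. We write $\Pi$ for this posterior, suppressing the conditioning on $(X_\Phi,Y_\Phi)$.

The complexity weights and the design-dependent radial density follow Castillo et al. (2015) and Gao et al. (2020). The measure (7) takes the place that Lebesgue measure has in their linear models.

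## 3 Theoretical Guarantees

### 3.1 Motivation and Overview

Most of the error in a reduced-rank fit with many responses comes from estimating the $R^*Q$ response loadings. That part of the error lies in the column space of the true signal. This is a single space of small dimension, which a short sketch preserves well. Only the remaining error can lie in a badly sketched direction. We prove that the remaining squared error is smaller by a factor $\sqrt\rho$, and that under (4) the distortion of the sketch costs at most the same factor.

### 3.2 Notation and Framework

The design $X$ is fixed, and probabilities refer to $(\Phi,E)$. We write $\|\cdot\|_{op}$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. All projectors are orthogonal. The sketched loss and the full-data loss are
$$\mathcal L_\Phi(C,C^*)=\frac1m\|X_\Phi(C-C^*)\|^2,\qquad \mathcal L(C,C^*)=\frac1n\|X(C-C^*)\|^2.$$
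Both are sums over the $Q$ responses. Put $M^*=X_\Phi C^*$. Let $H_*$ be the projector onto $\mathrm{col}(M^*)$, and let $H_*^\perp=I_m-H_*$. Finally, put
$$\psi^*=\psi(s^*,R^*)=m\epsilon_m^2,\qquad \zeta=\min(m,\psi^*).$$

### 3.3 Assumptions

**Assumption 1 (Sparse low-rank coefficient).** $C^*$ has at most $s^*$ nonzero rows and rank at most $R^*$, where $1\le R^*\le\min(s^*,Q)$ and $s^*\le P$.

**Assumption 2 (Noise).** The rows of $E$ are independent $N_Q(0,\Sigma^*)$ vectors. With $\sigma_*^2=\mathrm{tr}(\Sigma^*)/Q>0$, we have $\|\Sigma^*\|_{op}\le\nu\sigma_*^2$ for a constant $\nu$.

**Assumption 3 (Sketching dimension).** $s^*$ is admissible, that is, $m\ge\kappa^2\{s^*+\ell(s^*)/\log(e\rho)\}$.

**Remark.** The assumptions of Halverson et al. (2026) imply these three for large $m$, with $\nu=1$. Assumption 2 also allows unequal variances and correlated responses, which the working likelihood ignores.

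Unless stated otherwise, $K$ and $c$ denote positive constants that depend only on $\nu$, and $K_\kappa$ may also depend on $\kappa$. Their values can change from line to line.

### 3.4 Main Results

**Lemma 3.1 (Prior mass and marginal likelihood).** *Let $(S,r)\in\mathcal I$, with $k=|S|\ge1$ and $d=r(Q+k-r)$.*

*(a) For every $\Theta_0\in\mathbb R^{m\times Q}$ and $t>0$,*
$$\int e^{-t\|\Theta-\Theta_0\|^2/2}\,\mu_{S,r}(d\Theta)\le t^{-d/2}.$$

*(b) For every $y\in\mathbb R^{m\times Q}$ and every projector $H_0$ of rank at most $r$ with range in $\mathcal V_S$,*
$$\int e^{-\|y-\Theta\|^2/2}g(\Theta)\,\mu_{S,r}(d\Theta)\ge g(H_0y)\exp\Big\{-\tfrac12\|y-H_0y\|^2-Kr\sqrt{k(Q+k)}\Big\}.$$

The error term in (b) does not depend on the size or the condition number of $H_0y$. It is also much smaller than $d$ when $Q\gg k$. The next theorem needs both properties.

**Theorem 3.2 (Posterior concentration in the sketched model).** *There is $\kappa_0$, depending only on $\nu$, such that the following holds for $\kappa\ge\kappa_0$. Under Assumptions 1–3, with probability at least $1-Ke^{-c\zeta}$, the posterior gives mass at least $1-Ke^{-\zeta}$ to the set where*
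$$\mathcal L_\Phi(C,C^*)\le K_\kappa\sigma_*^2\epsilon_m^2\qquad\text{and}\qquad\frac1m\|H_*^\perp X_\Phi C\|^2\le\frac{K_\kappa\sigma_*^2\epsilon_m^2}{\sqrt\rho}.$$

**Theorem 3.3 (Posterior concentration on the full data).** *Let $\kappa\ge\kappa_0$. Under Assumptions 1–3, for every design $X$, with probability at least $1-Ke^{-c\zeta}$,*
$$\Pi\big(\mathcal L(C,C^*)+\mathcal L_\Phi(C,C^*)>K_\kappa\sigma_*^2\epsilon_m^2\big)\le Ke^{-\zeta}.$$
*Theorems 3.2 and 3.3 also hold if $\sigma$ is fixed at $\sigma_*$.*

**Remark.** Suppose $\Sigma^*=I_Q$ and $\sigma=1$. Let $D_\alpha(C)$ be the Rényi divergence between the true and fitted densities of the sketch, which is the loss in Halverson et al. (2026). The formula for Gaussian densities gives
$$D_\alpha(C)-D_\alpha(C^*)=\frac\alpha2\big\|\{\alpha I_m+(1-\alpha)\Phi\Phi^\top\}^{-1/2}X_\Phi(C-C^*)\big\|^2\le\frac m2\mathcal L_\Phi(C,C^*).$$
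Theorem 3.3 therefore controls the part of that divergence that depends on $C$, uniformly over $\alpha\in(0,1)$.

**Remark.** Fix $a>0$, and suppose that $P^a\le Q\le n$ and $s^*\le P^{a/2}$. For large $P$, Assumption 3 holds with $m$ equal to a constant multiple of $s^*$. The squared error per response is then at most of order $\sigma_*^2R^*/m$, the same order as if the active features were known.

**Theorem 3.4 (Lower bound for sketched data).** *Let $\Sigma^*=I_Q$ and $\phi\ge1$. Suppose that*
$$\phi^{-1}n\|b\|^2\le\|Xb\|^2\le\phi n\|b\|^2$$
*for all $b$ with at most $2s^*$ nonzero entries. Let $\Phi$ be any random $m\times n$ matrix, independent of $E$, whose row-space projector satisfies $\mathbb EH_\Phi\preceq\phi(m/n)I_n$. For every estimator $\widehat C$ based on $(X,\Phi,Y_\Phi)$, there is $C^*$ satisfying Assumption 1 such that*
$$\mathbb P\Big(\mathcal L(\widehat C,C^*)\ge c\Big\{\frac{R^*(Q+s^*)}m+e^{c\ell(s^*)/m}-1\Big\}\Big)\ge\frac1{10},$$
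*where $c>0$ depends only on $\phi$. If $m<s^*$, the threshold can be replaced by any finite number.*

**Remark.** The Gaussian sketch has $\mathbb EH_\Phi=(m/n)I_n$. Since $e^x-1\ge x$, the rate $\epsilon_m^2$ cannot be improved. This applies to posteriors too, because the center of a ball holding more than half of the posterior mass is an estimator.

Now suppose that a procedure has loss at most $A\epsilon_m^2$ with probability above $9/10$, for every $C^*$ in the class with $R^*=1$. Theorem 3.4 forces $m\ge s^*$. With $x=\ell(s^*)/m$, it also forces
$$c(e^{cx}-1)\le A(Q/m+1+x).$$
Hence $x\lesssim\log(e+Q/m)$. For $Q\le n$, these two conclusions give (4). So Assumption 3 is necessary, up to constants, for attaining $\epsilon_m^2$ at all ranks.

The last result concerns the prior of Chakraborty et al. (2020) and Halverson et al. (2026). Under that prior, $C=BA^\top$, where $A$ is a $Q\times Q$ standard Gaussian matrix and $b_{pq}\sim N(0,\lambda_{pq}^2\tau_q^2)$. All $\lambda_{pq}$ and $\tau_q$ are independent standard half-Cauchy variables. Let $\Pi^{HS}_\alpha$ be the posterior obtained from the $\alpha$th power of (5) with $\sigma=1$.

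**Theorem 3.5 (Lower bound for the horseshoe factor prior).** *There are absolute constants $c,K>0$ with the following property. Let $\Phi$ be the Gaussian sketch, $X^\top X=nI_P$, $\Sigma^*=I_Q$, and*
$$Q\le cs^*,\qquad Qs^*\le P^{1/4},\qquad Qs^*\log P\le m\le\min(n,P^2).$$
*Then some $C^*$ with $s^*$ nonzero rows and entries in $[-1,1]$ satisfies, for every $\alpha\in(0,1]$,*
$$\mathbb E\,\Pi_\alpha^{HS}\Big(\mathcal L(C,C^*)<\frac{c\,Qs^*\log P}m\Big)\le KP^{-cQs^*}.$$

**Remark.** Here we may take $R^*=Q$, so the threshold has the order of (2). Once $Q\ge3\kappa^2$, Theorem 3.3 applies to the same data and gives the order $s^*(Q+\log P)/m$. The two orders differ by a factor comparable to $\min(Q,\log P)$. If $m\ge16P$, then $\mathcal L_\Phi\ge\mathcal L/4$ for all $C$ with probability at least $1-e^{-m/32}$. The same gap then holds in the sketched loss.

## 4 Conclusion

One Gaussian sketch supports an ordinary posterior that adapts to rank, sparsity and noise level, and that attains the minimax rate on the unsketched data. For $Q\le n$, the sketching dimension needed to do so at all ranks is given by (4). Increasing the number of responses reduces this dimension, down to the order of $s^*$.

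Two questions remain open. The prior mixes over supports and ranks, and we do not give an efficient sampler for it. Also, the necessity of (4) comes from rank one and is proved for $Q\le n$. A slightly shorter sketch may suffice when $Q>n$, or when only the rate for a prescribed large rank is required.

## Appendix. Theoretical Guarantees: Proofs

We use the following standard facts (Vershynin, 2010).

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$.
- Let an $N\times k$ matrix be standard Gaussian, with $k\le N$. Its largest singular value has mean at most $\sqrt N+\sqrt k$. Its smallest singular value is below $\sqrt N-\sqrt k-t$ with probability at most $e^{-t^2/2}$.
- For independent standard normal $\xi_i$, Bernstein's inequality gives $|\sum w_i(\xi_i^2-1)|\le K(\|w\|\sqrt x+\|w\|_\infty x)$ with probability at least $1-2e^{-x}$.
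- The unit sphere of $\mathbb R^k$ has an $\eta$-net with at most $(1+2/\eta)^k$ points.

For a model $(S,r)$, we abbreviate $k=|S|$ and $\psi=\psi(k,r)$. Since $\binom Pk\le e^{\ell(k)}$ and $rk\ge r+k-1$ for $r,k\ge1$,
$$\sum_{\mathcal I}e^{-\psi}\le\sum_{\mathcal I}e^{-rk-\ell(k)}\le2.\tag{S1}$$
From $r\le\min(k,Q)$, condition (6), and $\log(e\rho)\le\rho\le Q$, we get
$$d\le\psi\le3mQ/\kappa^2,\qquad\psi^*\le3mQ/\kappa^2,\tag{S2}$$
where the second bound uses Assumption 3. The function $g$ decreases in $\|\Theta\|$ and satisfies
$$|\log g(\Theta)-\log g(\Theta_0)|\le\|\Theta-\Theta_0\|,\qquad g(\Theta/\sigma)\le\max(1,\sigma)^{mQ/2}g(\Theta).\tag{S3}$$

By Lemma 3.1(a) and homogeneity, $\mu_{S,r}(\|\Theta\|\le t)$ is a finite multiple of $t^d$. Since $d<mQ/2$, the measure (8) is finite. Almost surely, $Y_\Phi$ is at positive distance from each space $\{M:\mathrm{col}(M)\subset\mathcal V_S\}$, because $k<m$. The likelihood (5) is then integrable against the prior, so the posterior is proper.

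### Proof of Lemma 3.1

**Step 1: Part (a).** In the coordinates (7),
$$\|\Theta-\Theta_0\|^2=\|W-\Theta_0J\|^2+\|W'-\Theta_0J'\|^2.$$
The integral over $W'$ is at most $t^{-r(Q-r)/2}$. The remaining integral over $W$ is at most $t^{-rk/2}$.

**Step 2: A reverse bound.** Let $\Theta_0$ have rank at most $r$ and columns in $\mathcal V_S$. We claim that
$$\int e^{-t\|\Theta-\Theta_0\|^2/2}\,d\mu_{S,r}\ge t^{-d/2}e^{-Kr\sqrt{k(Q+k)}}.\tag{S4}$$
By homogeneity, it suffices to treat $t=1$. Identify $\mathcal V_S$ with $\mathbb R^k$. Write $\Theta_0=W_0V^\top$, where $V$ is $Q\times r$ with orthonormal columns. The matrix $T=V^\top J$ is almost surely invertible.

Let $H_W$ be the projector onto $\mathrm{col}(W)$. After integration over $W'$, the left side of (S4) equals
$$\mathbb E\exp\{-\tfrac12\|(I-H_W)W_0V^\top J'\|^2\},\qquad W=W_0T+N,$$
where $N$ is a $k\times r$ standard Gaussian matrix independent of $[J:J']$. Since $(I-H_W)W=0$, we have $(I-H_W)W_0=-(I-H_W)NT^{-1}$. The norm in the exponent is therefore at most $\|NL\|$, where $L=T^{-1}V^\top J'$. Now $I+LL^\top=(T^\top T)^{-1}$, so
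$$\mathbb E_Ne^{-\|NL\|^2/2}=\det(I+LL^\top)^{-k/2}=|\det T|^k.$$

Represent $J$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ a $Q\times r$ standard Gaussian matrix. Then $J$ is independent of $\Gamma^\top\Gamma$, and $T(\Gamma^\top\Gamma)^{1/2}=V^\top\Gamma$ is standard Gaussian. The Bartlett decomposition gives
$$\mathbb E|\det T|^k=\prod_{i=1}^r\frac{\mathbb E\chi_i^k}{\mathbb E\chi_{Q-r+i}^k}\ge\Big(\frac{\mathbb E\chi_1^k}{\mathbb E\chi_Q^k}\Big)^r\ge\Big(\frac{ck}{Q+2k}\Big)^{rk/2}.$$
Here $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$. We used $\mathbb E\chi_1^k\ge(ck)^{k/2}$ and $\mathbb E\chi_Q^{2k}\le(Q+2k)^k$. The bound $\log x\le2\sqrt x$ now yields (S4).

**Step 3: Part (b).** We adapt the symmetry argument used for linear models by Castillo et al. (2015) and Gao et al. (2020). Put $\Theta_0=H_0y$. Then
$$\|y-\Theta\|^2=\|y-\Theta_0\|^2+\|\Theta-\Theta_0\|^2-2\langle y-\Theta_0,\Theta\rangle.$$
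The reflection $\Theta\mapsto(2H_0-I)\Theta$ preserves $\mu_{S,r}$, $g$ and $\|\Theta-\Theta_0\|$. It changes the sign of the last term. Since $\cosh\ge1$, deleting that term can only decrease the integral.

With $x=\|\Theta-\Theta_0\|$, (S3) gives
$$g(\Theta)\ge g(\Theta_0)e^{-x}\ge g(\Theta_0)\exp\{-\sqrt d/2-x^2/(2\sqrt d)\}.$$
Apply (S4) with $t=1+d^{-1/2}$. Since $t^{-d/2}\ge e^{-\sqrt d/2}$ and $\sqrt d\le r\sqrt{k(Q+k)}$, part (b) follows. ∎

### Proof of Theorem 3.2

The procedure is scale equivariant, so we take $\sigma_*=1$. Write $Z=\Phi E$, $M=X_\Phi C=\sigma\Theta$ and $\delta=\rho^{-1/2}$. Then $Y_\Phi=M^*+Z$. Let the columns of $V_*$ be an orthonormal basis of the row space of $XC^*$.

**Step 1: The noise event.** We show that the following bounds hold together with probability at least $1-Ke^{-c\zeta}$. First,
$$mQ/2\le\|Z\|^2\le2mQ,\qquad\|H_*Z\|^2\le K\psi^*.\tag{S5}$$
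Second, for all $(S,r)\in\mathcal I$ and all $M$ of rank at most $r$ with columns in $\mathcal V_S$,
$$\|Y_\Phi-M\|^2\ge\|Z\|^2+\tfrac12\|M-M^*\|^2-K(\psi+\psi^*).\tag{S6}$$
Third, if $\rho>1$,
$$\|ZZ^\top-QI_m\|_{op}\le K\delta Q,\qquad\|ZV_*\|^2\le KR^*m.\tag{S7}$$

With probability at least $1-Ke^{-cm}$,
$$\|\Phi\|_{op}\le3,\qquad\|\Phi\Phi^\top-I_m\|_{op}\le8\sqrt{m/n},\qquad0.9m\le\|\Phi\|^2\le1.1m.$$
Condition on such a $\Phi$. Both $\|Z\|^2$ and $\|ZV_*\|^2$ are weighted sums of independent $\chi_1^2$ variables, with weights at most $9\nu$. The first has mean $Q\|\Phi\|^2$, and the second has at most $R^*m$ terms. Bernstein's inequality gives the stated bounds on both.

For a unit vector $v$, the variable $v^\top(ZZ^\top-Q\Phi\Phi^\top)v$ is a centered sum of the same kind with $Q$ terms. A union bound over a $1/4$-net gives
$$\|ZZ^\top-Q\Phi\Phi^\top\|_{op}\le K(\sqrt{Qm}+m)$$
with probability at least $1-2e^{-m}$. If $\rho>1$, then $m/Q\le\delta^2$ and $m/n\le\delta^2$. This proves (S7).

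Next, put $\|A\|_{(r)}=\sup\{\langle A,D\rangle:\mathrm{rank}(D)\le r,\ \|D\|\le1\}$, which is at most $\sqrt r\|A\|_{op}$. Let $H$ be a projector of rank at most $k$ that depends only on $\Phi$. Write $E=\Gamma\Sigma^{*1/2}$ with $\Gamma$ standard Gaussian. Then $\|HZ\|_{(r)}$ is $3\sqrt\nu$-Lipschitz in $\Gamma$ and has mean at most $3\sqrt{\nu r}(\sqrt k+\sqrt Q)$. Hence
$$\|HZ\|_{(r)}^2\le K\{r(Q+k)+x\}\quad\text{with probability at least }1-e^{-x}.$$

Taking $H=H_*$, $k=r=R^*$ and $x=\psi^*$ completes (S5). For each model, take instead the projector onto $H_*^\perp\mathcal V_S$ and $x=\psi+\psi^*$. By (S1), these bounds hold simultaneously with probability at least $1-2e^{-\psi^*}$. The matrix $H_*^\perp(M-M^*)=H_*^\perp M$ has rank at most $r$, so
$$\langle Z,M-M^*\rangle=\langle H_*Z,M-M^*\rangle+\langle Z,H_*^\perp M\rangle\le K\sqrt{\psi+\psi^*}\,\|M-M^*\|.$$
Expanding $\|Y_\Phi-M\|^2$ gives (S6). The rest of the proof takes place on this event.

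**Step 2: The denominator.** For a nonnegative function $f$ of $(S,r,\Theta)$, define
$$N_\sigma(f)=\sum_{\mathcal I}e^{-\kappa\psi}\int f\,e^{-\|Y_\Phi/\sigma-\Theta\|^2/2}g(\Theta)\,\mu_{S,r}(d\Theta).$$
The posterior mean of $f$ given $\sigma$ is $N_\sigma(f)/N_\sigma(1)$. The posterior density of $\sigma$ is proportional to $\sigma^{-mQ-1}N_\sigma(1)$. Put $g_\sigma=g(M^*/\sigma)$.

Let $S_0$ index a maximal linearly independent set among the active columns of $X_\Phi$. If $H_0\preceq H_*$ is a projector of rank $r_0\ge1$, then $(S_0,r_0)\in\mathcal I$ by Assumption 3. Lemma 3.1(b) and (S3) give
$$N_\sigma(1)\ge g_\sigma\exp\Big\{-\frac{\|(I-H_0)Y_\Phi\|^2}{2\sigma^2}-\frac{\|H_0Y_\Phi-M^*\|}\sigma-\kappa\psi(s^*,r_0)-KR^*\sqrt{s^*(Q+s^*)}\Big\}.\tag{S8}$$
For $r_0=0$, the null model gives the same inequality. Taking $H_0=H_*$ and using (S5), we obtain
$$N_\sigma(1)\ge g_\sigma\exp\{-\|Z\|^2/(2\sigma^2)-(\kappa+K+K/\sigma)\psi^*\}.\tag{S9}$$

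We also record an upper bound. Let $x=\|\Theta-M^*/\sigma\|$. By (S3), the inequality $x\le4+x^2/16$, and Lemma 3.1(a),
$$\int e^{-x^2/8}g(\Theta)\,d\mu_{S,r}\le g_\sigma e^48^{d/2}\le g_\sigma e^{4+2\psi}.\tag{S10}$$

**Step 3: The noise level.** Take $\kappa_0$ large. Then (S2), (S5) and (S6) give $\|Y_\Phi-M\|^2\ge mQ/4+\|M-M^*\|^2/2$ in every model. By (S10) and (S1),
$$N_\sigma(1)\le2e^4g_\sigma e^{-mQ/(8\sigma^2)}\qquad\text{for all }\sigma>0.$$
For $\sigma\in[1,2]$, (S9), (S5) and (S2) give $N_\sigma(1)\ge g_1e^{-2mQ}$. By (S3), the posterior density of $\sigma$ is therefore at most
$$K\sigma^{-1}\big\{e^3\sigma^{-1}\max(1,\sigma)^{1/2}e^{-1/(8\sigma^2)}\big\}^{mQ}.$$
Choose absolute constants $a<1<b$ so that the expression in braces is at most $e^{-1}\sigma$ for $\sigma<a$, and at most $e^{-1}\sigma^{-1/4}$ for $\sigma>b$. Then
$$\Pi(\sigma\notin[a,b])\le Ke^{-mQ}.\tag{S11}$$
From now on we fix $\sigma\in[a,b]$. All bounds will be uniform in $\sigma$, so they also cover the case where $\sigma=1$ is known.

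**Step 4: The total error.** By (S6) and (S10),
$$N_\sigma\big(e^{\psi+\|M-M^*\|^2/(8\sigma^2)}\big)\le g_\sigma\, e^{4-\|Z\|^2/(2\sigma^2)+K\psi^*}\sum_{\mathcal I}e^{-(\kappa-3-K)\psi}.$$
For large $\kappa_0$, the sum is at most 2. Divide by (S9) and apply Markov's inequality. For a constant $K_1=K_1(\nu,\kappa)$, this gives
$$\Pi(\mathcal F^c\mid\sigma)\le e^{-\psi^*},\qquad\mathcal F=\{\psi+\|M-M^*\|^2\le K_1\psi^*\}.\tag{S12}$$
Since $\|H_*^\perp M\|\le\|M-M^*\|$, the theorem follows when $\rho=1$.

For the remaining steps, assume $\rho>1$ and put $\omega=\delta R^*Q$. We have $\max(k,s^*)\le m\le\delta^2Q$ and $\log(e\rho)\le\min(\delta^{-2},2\delta^{-1})$. It follows that $\psi^*\le3R^*Q$, that $m\le\omega\le\delta\psi^*$, and that
$$R^*s^*+\ell(s^*)+R^*\sqrt{s^*(Q+s^*)}+\sqrt{R^*Q}+R^*m\log(1/\delta)\le K\omega.\tag{S13}$$
On $\mathcal F$ we also have $r\le3K_1R^*$.

**Step 5: Comparing column spaces.** Put $Y_1=H_*Y_\Phi$ and $\lambda=2\kappa\sigma^2Q$. Let $H_0$ be the projector onto the eigenvectors of $Y_1Y_1^\top$ with eigenvalues above $\lambda$, and let $r_0$ be its rank. Then $H_0\preceq H_*$.

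Let $H$ be any projector of rank $r$. Put $\gamma=\|H_*^\perp H\|^2$ and $y=Y_\Phi/\sigma$. We claim that
$$\tfrac12\|Hy\|^2+\tfrac1{16}\|H_*^\perp Hy\|^2\le\tfrac12\|H_0y\|^2+\kappa Q(r-r_0)-Q\gamma+K(r+R^*)\delta Q.\tag{S14}$$

To prove this, let $F=H_*^\perp HY_1$. By (S7), $\|Z\|_{op}^2\le KQ$. Hence both $\|HH_*^\perp Z\|^2$ and $\|H_*^\perp HH_*Z\|^2$ are at most $KQ\gamma$. Since $Y_\Phi=Y_1+H_*^\perp Z$,
$$\|HY_\Phi\|^2\le\|HY_1\|^2+2\langle F,Z\rangle+KQ\gamma,\qquad\|H_*^\perp HY_\Phi\|^2\le2\|F\|^2+KQ\gamma.$$
Now use $Y_1=M^*+H_*Z$, $M^*=M^*V_*V_*^\top$ and $H_*H_*^\perp=0$. These give
$$\langle F,Z\rangle=\langle H_*^\perp HM^*V_*,ZV_*\rangle+\mathrm{tr}\{HH_*(ZZ^\top-QI_m)H_*^\perp\}.$$
By (S7), the first term is at most $K(\|F\|+\sqrt{Q\gamma})\sqrt{R^*m}$, and the second is at most $Kr\delta Q$. Since $m\le\delta Q$,
$$2\langle F,Z\rangle\le\tfrac14\|F\|^2+KQ\gamma+K(r+R^*)\delta Q.$$
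Therefore
$$\|HY_\Phi\|^2+\tfrac18\|H_*^\perp HY_\Phi\|^2\le\|HY_1\|^2+\tfrac12\|F\|^2+KQ\gamma+K(r+R^*)\delta Q.\tag{S15}$$

Let $T=H_*HH_*$ and $\Lambda=T+\frac12(T-T^2)$. Since $T-T^2=H_*HH_*^\perp HH_*$,
$$\|HY_1\|^2+\tfrac12\|F\|^2=\mathrm{tr}(\Lambda Y_1Y_1^\top).$$
From $0\preceq T\preceq I$ we get $0\preceq\Lambda\preceq I$. Also $\mathrm{tr}\,T=r-\gamma$ and $\mathrm{tr}(T-T^2)\le\gamma$, so $\mathrm{tr}\,\Lambda\le r-\gamma/2$. Among all matrices between $0$ and $I$, the projector $H_0$ maximizes the inner product with $Y_1Y_1^\top-\lambda I$. Thus
$$\mathrm{tr}(\Lambda Y_1Y_1^\top)\le\|H_0Y_\Phi\|^2-\lambda r_0+\lambda(r-\gamma/2).$$
Insert this in (S15) and divide by $2\sigma^2$. The coefficient of $Q\gamma$ is at most $K-\kappa/2$, which is below $-1$ for large $\kappa_0$. This proves (S14).

**Step 6: The error outside the signal space.** Let $f=1_{\mathcal F}\exp(\|H_*^\perp\Theta\|^2/32)$. Fix a model with $1\le r\le3K_1R^*$. Use the coordinates (7), and take $H=H_W$, so that $H\Theta=\Theta$. Define the nonnegative quadratic form $q(D)=\|D\|^2-\frac18\|H_*^\perp D\|^2$. Then
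$$-\tfrac12\|y-\Theta\|^2+\tfrac1{32}\|H_*^\perp\Theta\|^2\le-\tfrac12\|y\|^2+\tfrac12\|Hy\|^2+\tfrac1{16}\|H_*^\perp Hy\|^2-\tfrac12q(\Theta-Hy).\tag{S16}$$
Moreover, $q(\Theta-Hy)\ge q(W'-HyJ')$, and
$$\int e^{-q(W'-HyJ')/2}\,\lambda_{\mathrm{col}(W)}^{\otimes(Q-r)}(dW')=\det\big(I-\tfrac18HH_*^\perp H\big)^{-(Q-r)/2}\le e^{Q\gamma/8}.$$
The term $-Q\gamma$ in (S14) absorbs this factor.

On $\mathcal F$ we have $\|W-M^*J/\sigma\|^2\le\|\Theta-M^*/\sigma\|^2\le K_\kappa R^*Q$. Together with (S3) and (S13), this gives
$$1_{\mathcal F}\,g(\Theta)\le g_\sigma\exp\{K_\kappa\omega-\tfrac\delta2\|W-M^*J/\sigma\|^2\}.$$
The right side does not involve $W'$. Its integral over $W$ is at most $g_\sigma e^{K_\kappa\omega}\delta^{-rk/2}$, and $\delta^{-rk/2}\le e^{K_\kappa\omega}$ by (S13).

Apply (S16) and (S14), and integrate first over $W'$ and then over $W$. The term $\kappa Qr$ in (S14) cancels the same term in the prior weight. The model therefore contributes at most
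$$g_\sigma\exp\{-\tfrac12\|(I-H_0)y\|^2-\kappa Qr_0+K_\kappa\omega\}\;e^{-\kappa\{rk+\ell(k)\}}$$
to $N_\sigma(f)$. The null model obeys the same bound, by (S14) with $H=0$. The last factors sum to at most 2 by (S1).

For the denominator, the definition of $H_0$ and (S5) give
$$\|H_0Y_\Phi-M^*\|\le\|(I-H_0)Y_1\|+\|H_*Z\|\le\sqrt{R^*\lambda}+K\sqrt{\psi^*}\le K_\kappa\omega.$$
Hence (S8) and (S13) yield
$$N_\sigma(1)\ge g_\sigma\exp\{-\tfrac12\|(I-H_0)y\|^2-\kappa Qr_0-K_\kappa\omega\}.$$
It follows that $N_\sigma(f)/N_\sigma(1)\le2e^{K_\kappa\omega}$. By Markov's inequality, with a larger $K_\kappa$,
$$\Pi\big(\mathcal F\cap\{\|H_*^\perp M\|^2>K_\kappa\omega\}\mid\sigma\big)\le e^{-\omega}\le e^{-m}.$$
Since $\omega\le\psi^*/\sqrt\rho$, this bound, (S11) and (S12) prove the theorem. ∎

### Proof of Theorem 3.3

Let $G=\sqrt n\,\Phi$ and $\mathcal U=\mathrm{col}(XC^*)$. Then $H_*$ is the projector onto $G\mathcal U$. For a set $S$ of admissible size, let $\mathcal W_S$ be the projection of $\mathrm{col}(X_S)$ onto $\mathcal U^\perp$. The spaces $\mathcal U$ and $\mathcal W_S$ are deterministic and have dimension at most $m/36$.

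**Step 1: Distortion on one subspace.** Fix $S$ and $u\ge1$. We claim that, except with probability $(K/u)^{m/4}$,
$$\|Gx\|\le3u\sqrt m\,\|x\|,\qquad\|H_*^\perp Gx\|\ge u^{-1}\sqrt m\,\|x\|\qquad\text{for all }x\in\mathcal W_S.\tag{S17}$$
The first inequality fails with probability at most $e^{-u^2m/2}\le u^{-m}$.

The restriction of $G$ to $\mathcal U^\perp$ is independent of $H_*$. For a fixed unit vector $x\in\mathcal W_S$, the variable $\|H_*^\perp Gx\|^2$ is therefore chi-squared with at least $m/2$ degrees of freedom. Its Laplace transform at $u^2/2$ gives
$$\mathbb P(\|H_*^\perp Gx\|\le2\sqrt m/u)\le e^{2m}u^{-m/2}.$$
Take a $1/(3u^2)$-net of the unit sphere of $\mathcal W_S$ with at most $(9u^2)^{m/8}$ points. Except with probability $(3e^8/u)^{m/4}$, every net point satisfies $\|H_*^\perp Gx\|>2\sqrt m/u$. The first inequality in (S17) then implies the second.

**Step 2: All subspaces.** If $\bar k$ is the largest admissible size, the number of sets $S$ is at most $e^{\ell(\bar k)}\le(e\rho)^{m/32}$. Take $u=K'\rho^{1/8}$ with $K'$ a large absolute constant. Then (S17) holds for all $S$ with probability at least $1-e^{-m}$. In addition, $\|Gx\|\ge\sqrt m\|x\|/2$ for all $x\in\mathcal U$, with probability at least $1-e^{-m/32}$.

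**Step 3: Transfer of the error.** Let $C$ be supported on $S$, and put $M=X_\Phi C$. Write $X(C-C^*)/\sqrt n=\Delta_1+\Delta_2$, where the columns of $\Delta_1$ lie in $\mathcal U$ and those of $\Delta_2$ lie in $\mathcal W_S$. Then
$$G(\Delta_1+\Delta_2)=M-M^*,\qquad H_*^\perp G\Delta_2=H_*^\perp M.$$
On the event of Step 2,
$$m\|\Delta_2\|^2\le u^2\|H_*^\perp M\|^2,\qquad\|G\Delta_2\|^2\le9u^4\|H_*^\perp M\|^2,$$
and
$$m\|\Delta_1\|^2\le4\|G\Delta_1\|^2\le8\|M-M^*\|^2+8\|G\Delta_2\|^2.$$
Since $u^4=K'^4\sqrt\rho$, we obtain
$$\mathcal L(C,C^*)\le8\mathcal L_\Phi(C,C^*)+\frac{K\sqrt\rho}m\|H_*^\perp X_\Phi C\|^2.$$
Theorem 3.2 bounds both terms by $K_\kappa\sigma_*^2\epsilon_m^2$. ∎

### Proof of Theorem 3.4

The condition on $\mathbb EH_\Phi$ and its use with Fano's inequality come from Pilanci and Wainwright (2016). The channel capacity bound in Step 3 is a standard device in sparse recovery (Aeron et al., 2010; Price and Woodruff, 2011).

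**Step 1: Reduction to testing.** Given $\Phi$, observing $Y_\Phi$ is equivalent to observing $O^\top Y$, where the columns of $O$ are an orthonormal basis of the row space of $\Phi$. This observation has at most $m$ rows and standard Gaussian noise.

Let $C^*$ be uniform on $N\ge2$ matrices whose pairwise losses $\mathcal L$ are at least $4t$. Let $I$ be the mutual information between $C^*$ and the data, and suppose $I\le\frac14\log N$. By Fano's inequality, the error probability $p$ of any decoder satisfies $h(p)+p\log N\ge\frac34\log N$, where $h$ is the binary entropy. Since $h(0.1)<0.65\log2$, we get $p>0.1$. Applied to the minimum-distance decoder, this gives $\mathbb P(\mathcal L(\widehat C,C^*)\ge t)\ge0.1$.

**Step 2: The term $R^*(Q+s^*)$.** Take a block of shape $R^*\times Q$ or $s^*\times R^*$, whichever has more entries, and let $D$ be its number of entries. Every matrix supported on the block satisfies Assumption 1. By the Varshamov–Gilbert bound, there are $N\ge e^{D/8}$ sign patterns on the block with pairwise Hamming distances at least $D/4$. Multiply them by $\theta$, where $\theta^2=1/(16\phi^2m)$. Then
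$$I\le\max_C\tfrac12\mathbb E\|H_\Phi XC\|^2\le\tfrac12\phi^2m\theta^2D\le\tfrac14\log N.$$
The pairwise losses are at least $\theta^2D/\phi\ge cR^*(Q+s^*)/m$.

**Step 3: The exponential term.** There are $N\ge e^{c\ell(s^*)}$ unit vectors with $s^*$ nonzero entries and pairwise squared distances at least $1/2$. For $P<4s^*$, use the Varshamov–Gilbert bound on a fixed support. For $P\ge4s^*$, use Lemma 4.10 of Massart (2007). It provides at least $\exp\{0.233s^*\log(P/s^*)\}$ binary vectors of weight $s^*$ with pairwise Hamming distances above $s^*/2$.

Put $\theta$ times such a unit vector in the first column of $C^*$, and set the other columns to zero. Only the first column of $O^\top Y$ carries information. The capacity bound for a Gaussian channel and Jensen's inequality give
$$I\le\frac m2\log\Big(1+\frac1m\mathbb E\|H_\Phi XC^*\|^2\Big)\le\frac m2\log(1+\phi^2\theta^2).$$
Choose $\phi^2\theta^2=N^{1/(2m)}-1$, so that $I\le\frac14\log N$. The pairwise losses are at least $\theta^2/(2\phi)$. The larger of the bounds from Steps 2 and 3 gives the stated threshold.

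**Step 4: The case $m<s^*$.** Fix $S$ of size $s^*$. Let the first column of $C^*$ equal $b\sim N(0,t^2I_{s^*})$ on $S$, with all other entries zero. Given $\Phi$, choose a unit vector $v$ in the kernel of $\Phi X_S$. Then $\langle v,b\rangle\sim N(0,t^2)$ is independent of the data.

Let $X_S\widehat b$ be the projection of the first column of $X\widehat C$ onto $\mathrm{col}(X_S)$. Then $\mathcal L(\widehat C,C^*)\ge\phi^{-1}\langle v,\widehat b-b\rangle^2$. As $t\to\infty$, this exceeds any fixed number with probability tending to one. ∎

### Proof of Theorem 3.5

We show that the prior gives far less mass to a neighborhood of $C^*$ than to a neighborhood of zero. This way of bounding a posterior rate from below follows Castillo (2008). The choice of $C^*$ uses the counting argument for rigid matrices and sign patterns (Valiant, 1977; Alon et al., 1985).

Put $N=Qs^*$ and $S=\{1,\dots,s^*\}$. We fix a small absolute constant $\beta$ in Step 1, set $\gamma=\beta/50$, and then take $c$ small enough. The hypotheses give $s^*\ge1/c$, $P\ge c^{-4}$ and $Q\le P^{1/8}$. In this proof, the subscripts $S$ and $S^c$ select rows.

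**Step 1: Choice of $C^*$.** Consider the products $U'A'$, where $U'$ is $s^*\times Q$ with at most $\beta N$ nonzero entries and $A'$ is $Q\times Q$. We count their sign patterns, treating zero as positive.

Warren (1968) showed that $N\ge v$ real polynomials of degree at most 2 in $v$ variables realize at most $(8eN/v)^v$ sign vectors in $\{\pm1\}^N$. Fix a support of size $\lfloor\beta N\rfloor$ for $U'$. Add one common variable to all entries of $U'A'$, so that zero entries can be made positive. There are then $v\le\beta N+Q^2+1\le3\beta N$ variables. Summing over supports, the number of patterns is at most
$$(e/\beta)^{\beta N}\{8e/(3\beta)\}^{3\beta N}\le e^{N/10}$$
for small $\beta$.

A random sign matrix is within Hamming distance $N/4$ of a given pattern with probability at most $e^{-N/8}$. So some sign matrix $\Xi$ is farther than $N/4$ from all these patterns. Set $C^*_S=\theta\Xi$ and $C^*_{S^c}=0$, where $\theta^2=\gamma\log P/m$. Then $\theta^2N\le\gamma$, and all the products above satisfy
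$$\|U'A'-C_S^*\|^2\ge\theta^2N/4.\tag{S18}$$

**Step 2: Prior mass near $C^*$.** Let $\pi$ denote the horseshoe factor prior. Write $C=U\widetilde A$, where $\widetilde A=\mathrm{diag}(\tau)A^\top$ and $U_{pq}=\lambda_{pq}\xi_{pq}$ with independent standard normal $\xi_{pq}$. The entries of $U$ are independent, and $\pi(|U_{pq}|>x)\le1/x$.

Split $U_S=U'+U''$, where $U'$ keeps the entries of modulus above $P^{1/4}$. Then $\|U''\|_{op}^2\le NP^{1/2}\le P^{3/4}$. The probability that $U'$ has more than $\beta N$ nonzero entries is at most $2^NP^{-\beta N/4}$.

Next, fix a column of $U_{S^c}$. Except with probability $e^{-c_1P}$, where $c_1$ is an absolute constant, at least $P/4$ of its local scales exceed 1. Condition on the scales and on the other columns. The vectors supported on those coordinates and orthogonal to the other columns form a space of dimension at least $P/8$. The projection of our column onto this space is centered Gaussian, with covariance at least the identity. Hence its squared distance from the span of the other columns is at least $P/16$, except with probability $e^{-c_1P}$.

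If this holds for all columns, then for every $x\in\mathbb R^Q$,
$$\|U_{S^c}x\|^2\ge\frac P{16}\max_qx_q^2\ge\frac P{16Q}\|x\|^2\ge P^{3/4}\|x\|^2.$$
On these events, $\|U''\widetilde A\|\le\|U_{S^c}\widetilde A\|\le\|C-C^*\|$. Therefore $\|U'\widetilde A-C_S^*\|\le2\|C-C^*\|$. By (S18), the ball $\mathcal B=\{C:\|C-C^*\|^2<\theta^2N/16\}$ satisfies
$$\pi(\mathcal B)\le2^NP^{-\beta N/4}+2Qe^{-c_1P}\le P^{-\beta N/5}.\tag{S19}$$

**Step 3: The denominator.** Put $Z=\Phi E$ and
$$L(C)=\exp\big[-\tfrac\alpha2\{\|Y_\Phi-X_\Phi C\|^2-\|Z\|^2\}\big].$$
The matrix $X_\Phi$ is standard Gaussian because $X^\top X=nI_P$. Since $N\log P\le m\le P^2$, Gaussian concentration shows that the event
$$\mathcal E=\big\{\|\Phi\|_{op}\le3,\ \ \|X_\Phi\|_{op}\le3P,\ \ \|M^*\|^2\le4\gamma N\log P,\ \ \langle Z,M^*\rangle\le\gamma N\log P\big\}$$
has probability at least $1-KP^{-cN}$. On $\mathcal E$ we have $L(0)\ge P^{-3\gamma N}$. The prior is symmetric under $C\mapsto-C$, so
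$$\int L\,d\pi\ge L(0)\int e^{-\|X_\Phi C\|^2/2}\,d\pi.$$

With prior probability at least $1/2$, all entries of $U$ and $A$ have modulus at most $P^2$. In that case $\|C\|\le P^5\max_q\tau_q$. Independently, $\max_q\tau_q\le P^{-7}$ has probability at least $P^{-8Q}$. When both occur, $\|X_\Phi C\|\le1$ on $\mathcal E$. Since $s^*\ge9/\gamma$, we conclude that on $\mathcal E$,
$$\int L\,d\pi\ge P^{-3\gamma N-9Q}\ge P^{-4\gamma N}.\tag{S20}$$

**Step 4: The numerator.** Fix $C\in\mathcal B$ and put $\Delta=C-C^*$, so that $9\|\Delta\|^2\le1/2$. Integrating first over $E$ and then over $\Phi$ gives
$$\mathbb E\big[L(C)1\{\|\Phi\|_{op}\le3\}\big]\le\mathbb Ee^{9\|X_\Phi\Delta\|^2/2}=\det(I-9\Delta^\top\Delta)^{-m/2}\le e^{9m\|\Delta\|^2}\le P^{\gamma N}.$$
By Fubini's theorem, (S19) and (S20),
$$\mathbb E\,\Pi_\alpha^{HS}(\mathcal B)\le\mathbb P(\mathcal E^c)+P^{5\gamma N-\beta N/5}\le KP^{-cN}.$$
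Finally, $\mathcal L(C,C^*)=\|C-C^*\|^2$, and the squared radius of $\mathcal B$ is $\gamma Qs^*\log P/(16m)$. ∎
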